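\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for Ordered Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordered momentum (OrMo), due to Shi, Yang and Li, adds momentum to asynchronous SGD and converges on non-convex problems at a rate that does not involve the maximum delay. The existing proof compares the algorithm with three auxiliary sequences, through three inductions with case distinctions. In this paper, we replace that construction with one formula for the iterate. The unapplied fraction of each gradient is a power $\beta^m$ of the momentum coefficient, and a gradient that has not reached the server is the case $m=0$. With $K$ workers, at most $K$ gradients share an exponent. The convergence theorems for constant and delay-adaptive learning rates then follow from the standard descent inequality by counting. The complete proofs take about two pages, and in the delay-adaptive case they improve the dependence on $\beta$.
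\end{abstract}

\section{Introduction}
Training a model usually amounts to minimizing an expected loss,
\[
\min_{\w\in\R^d} F(\w)=\E_{\xi\sim\mathcal D}[f(\w;\xi)],
\]
where $f(\w;\xi)$ is the loss of the parameter $\w$ on an instance $\xi$ drawn from the data distribution $\mathcal D$. The standard tool is stochastic gradient descent (SGD), often combined with momentum~\cite{polyak}. Asynchronous SGD (ASGD) lets $K$ workers compute gradients in parallel and applies each gradient on arrival. No worker is left idle, but a gradient can be arbitrarily stale.

Many analyses of ASGD compare it with a delay-free auxiliary sequence~\cite{mania,stich,elastic}. The works in~\cite{koloskova,mishchenko} obtain rates that involve $K$ instead of the maximum delay, for methods without momentum. Momentum is commonly handled by another auxiliary sequence~\cite{yang} or by unrolling its recursion~\cite{defossez}. Combining the two needs care, since asynchrony itself behaves like momentum~\cite{mitliagkas}.

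The work of Shi, Yang and Li~\cite{ormo} introduces ordered momentum (OrMo) and proves two non-convex rates free of the maximum delay. One is for a constant learning rate, and the other is for a delay-adaptive one (OrMo-DA). The proof builds auxiliary sequences $\hat\bu_t$, $\hat\w_t$ and $\hat\y_t$, identifies three gaps by three inductions, and then estimates two of these gaps separately. The work in~\cite{orlomo} extends the method to local updates and keeps all three sequences and gap lemmas. The work in~\cite{dahan} analyzes a related method by writing its momentum as a sum over the gradients that have arrived. That method has different updates and a momentum coefficient tuned to $K$ and the number of iterations, so its guarantees do not cover OrMo. We know of no earlier proof of the two theorems that is simpler than the one in~\cite{ormo}.

In this paper, we give such a proof. Our contributions are the following:
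\begin{itemize}
\item We describe the state of each gradient by one integer, its \emph{level}, which accounts for both delay and momentum. The resulting formula for the iterate makes $\hat\bu_t$, $\hat\w_t$ and the three gap lemmas unnecessary.
\item We derive both theorems of~\cite{ormo} from this formula, one counting lemma and one descent lemma, with the original learning rates and outputs.
\item For OrMo we recover the explicit bound of~\cite{ormo} for a wider range of learning rates. For OrMo-DA we remove a factor $1/(1-\beta)$ from the variance term.
\end{itemize}

\section{Preliminary}
We write $\|\cdot\|$ for the Euclidean norm and set $\beta^0=1$ also when $\beta=0$. A server runs $T$ iterations, and at iteration $t$ it hears from worker $k_t$. Whenever a worker is sent a parameter $\w$, it draws an independent instance $\xi\sim\mathcal D$ and later returns $\nabla f(\w;\xi)$. As in the analysis of~\cite{ormo}, the arrival order $k_0,\dots,k_{T-1}$ is arbitrary and is treated as fixed. A random order that is independent of the instances is covered by conditioning.

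Algorithm~\ref{alg} restates the method of~\cite{ormo}. We omit its waiting set, which is empty at the start of every iteration. A gradient with delay $\tau$ receives the learning rate $\lambda(\tau)$. OrMo uses $\lambda(\tau)\equiv\eta$, and OrMo-DA uses
\begin{equation}\label{eq:da}
\lambda(\tau)=\begin{cases}\eta & \tau\le 2K,\\ \min\{\eta,\frac{1}{4L\tau}\} & \tau>2K,\end{cases}
\end{equation}
where $\eta>0$ and $L$ is the smoothness constant. The counter satisfies $I_{t+1}=\lceil t/K\rceil$, because $\lceil t/K\rceil$ starts at $0$ and grows by at most one per iteration.

\begin{algorithm}[t]
\caption{OrMo and OrMo-DA~\cite{ormo} (server)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\w_0$, $K$, $T$, learning rate rule $\lambda$, momentum coefficient $\beta\in[0,1)$;
\STATE Set $\bu_0=\mathbf 0$ and $I_0=0$, and give $\w_0$ to every worker;
\FOR{$t=0$ \textbf{to} $T-1$}
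\STATE \emph{Decay step}: $(\w_{t+\frac12},\bu_{t+\frac12},I_{t+1})$ is $(\w_t-\beta\bu_t,\ \beta\bu_t,\ I_t+1)$ if $\lceil t/K\rceil>I_t$, and is $(\w_t,\bu_t,I_t)$ otherwise;
\STATE Worker $k_t$ delivers a gradient $\g$ computed at $\w_s$; let $m=I_{t+1}-\lceil s/K\rceil+1$;
\STATE \emph{Arrival step}: $\bu_{t+1}=\bu_{t+\frac12}+\beta^{m-1}\lambda(t-s)\,\g$ and $\w_{t+1}=\w_{t+\frac12}-\frac{1-\beta^m}{1-\beta}\lambda(t-s)\,\g$;
\STATE Give $\w_{t+1}$ to worker $k_t$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Ordered Momentum by Levels}
We begin by reformulating Algorithm~\ref{alg} and then state the convergence results. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Reformulation of OrMo}
We number the gradients in the order in which their computations start. The $K$ initial gradients are $\g_{1-K},\dots,\g_0$, and for $1\le i\le T$ the gradient computed at $\w_i$ is $\g_i$. Setting $\w_i=\w_0$ for $i<0$ gives $\g_i=\nabla f(\w_i;\xi_i)$ for every $i$. Since $\lceil i/K\rceil=0$ for $1-K\le i\le0$, the number $\lceil s/K\rceil$ that the server uses for $\g_i$ is always $\lceil i/K\rceil$. \emph{From now on, the indexes $i$ and $t$ start at $1-K$ unless another lower limit is shown.}

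Let $r_i$ be the iteration at which $\g_i$ arrives, with $r_i=T$ if it does not arrive during the run. Its delay is $\delta_i=r_i-\max\{i,0\}\ge0$. We put
\[
\gamma=\frac{\eta}{1-\beta},\qquad \gamma_i=\frac{\lambda(\delta_i)}{1-\beta}\le\gamma,\qquad M=\frac{K}{1-\beta}.
\]
For $i<t\le T$, the \emph{level} of $\g_i$ at time $t$ is
\[
m(t,i)=\begin{cases}0 & t\le r_i,\\[2pt] \lceil\frac{t-1}{K}\rceil-\lceil\frac iK\rceil+1 & t>r_i.\end{cases}
\]
Thus the level is $0$ while the gradient is with its worker and is at least $1$ afterwards. The numbers $\gamma_i$ and $m(t,i)$ are deterministic.

\begin{proposition}\label{prop}
For every $t\le T$,
\[
\w_t=\w_0-\sum_{i<t}\bigl(1-\beta^{m(t,i)}\bigr)\gamma_i\g_i .
\]
\end{proposition}

So $\g_i$ is due to move the parameter by $-\gamma_i\g_i$, and the fraction $\beta^{m(t,i)}$ of this move is outstanding at time $t$. The next lemma contains all that we use about the arrival order.

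\begin{lemma}[counting lemma]\label{lem:count}\leavevmode
\begin{enumerate}
\item[(a)] At any time $t$, each level holds at most $K$ gradients. Hence $\sum_{i<t}\beta^{m(t,i)}\le M$.
\item[(b)] The gradient $\g_i$ is on level $0$ for at most $\delta_i+K$ values of $t$, and on each other level for at most $K$ values of $t$. Hence $\sum_{t:\,m(t,i)\ge1}\beta^{m(t,i)}\le M$.
\item[(c)] $\sum_i\delta_i\le KT$.
\end{enumerate}
\end{lemma}

\subsection{Convergence Analysis}
The assumptions are those used in~\cite{ormo}; Remark~\ref{rem:smooth} comments on the third.

\begin{assumption}\label{a:var}
For all $\w$, $\E_\xi\nabla f(\w;\xi)=\nabla F(\w)$ and $\E_\xi\|\nabla f(\w;\xi)-\nabla F(\w)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[for Theorem~\ref{thm1} only]\label{a:G}
For all $\w$, $\E_\xi\|\nabla f(\w;\xi)\|^2\le G^2$.
\end{assumption}
\begin{assumption}\label{a:L}
$F$ is $L$-smooth with $L>0$, that is, $\|\nabla F(\w)-\nabla F(\w')\|\le L\|\w-\w'\|$ for all $\w,\w'$.
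\end{assumption}
\begin{assumption}\label{a:low}
$F(\w)\ge F^*$ for all $\w$.
\end{assumption}

Let $\Delta=F(\w_0)-F^*$ and $h_t=\E\|\nabla F(\w_t)\|^2$. Our only auxiliary sequence makes every move in full: $\y_t=\w_0-\sum_{i<t}\gamma_i\g_i$. By Proposition~\ref{prop},
\begin{equation}\label{eq:gap}
\w_t-\y_t=\sum_{i<t}\beta^{m(t,i)}\gamma_i\g_i .
\end{equation}

\begin{lemma}[descent lemma]\label{lem:descent}
Under Assumptions~\ref{a:var}, \ref{a:L} and~\ref{a:low}, for $0\le n\le T$,
\[
(1-L\gamma)\sum_{t\le n}\gamma_th_t\le 2\Delta+\sum_{t\le n}\gamma_t\bigl(L\gamma\sigma^2+L^2\,\E\|\w_t-\y_t\|^2\bigr).
\]
\end{lemma}

\begin{theorem}\label{thm1}
Let Assumptions~\ref{a:var}--\ref{a:low} hold, and let $T\ge K$ and $\eta\le\frac{1-\beta}{2L}$. Then OrMo satisfies
\begin{equation}\label{eq:thm1}
\frac1T\sum_{t=1}^T\E\|\nabla F(\w_t)\|^2\le\frac{4\Delta}{\gamma T}+4L\gamma\sigma^2+4(L\gamma MG)^2 .
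\end{equation}
For $\eta=\min\Bigl\{\frac{1-\beta}{2KL},\ \frac{(1-\beta)\Delta^{1/2}}{(LT)^{1/2}\sigma},\ \frac{(1-\beta)^{5/3}\Delta^{1/3}}{(LKG)^{2/3}T^{1/3}}\Bigr\}$, the right side is at most
\[
8\sqrt{\frac{L\Delta\sigma^2}{T}}+8\left(\frac{KLG\Delta}{(1-\beta)T}\right)^{2/3}+\frac{8KL\Delta}{T}.
\]
\end{theorem}

For OrMo-DA, draw $i\in\{1-K,\dots,T-1\}$ with probability proportional to $\gamma_i$, independently of the instances, and output $\bar\w_T=\w_i$. This is the output distribution of~\cite{ormo}, in which $\w_0$ carries the combined weight of the $K$ initial gradients.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{a:var}, \ref{a:L} and~\ref{a:low} hold, and let $\eta\le\frac{(1-\beta)^2}{8KL}$. Then OrMo-DA satisfies
\begin{equation}\label{eq:thm2}
\E\|\nabla F(\bar\w_T)\|^2\le\frac{6\Delta}{\gamma T}+2L\gamma\sigma^2 .
\end{equation}
For $\eta=\min\Bigl\{\frac{(1-\beta)^2}{8KL},\ \sqrt{\frac{(1-\beta)^3\Delta}{TL\sigma^2}}\Bigr\}$, the right side is at most
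\[
8\sqrt{\frac{L\Delta\sigma^2}{(1-\beta)T}}+\frac{48KL\Delta}{(1-\beta)T}.
\]
\end{theorem}

\begin{remark}
With $\Delta$ and $\beta$ absorbed into $\mathcal O(\cdot)$, the two tuned bounds are Theorems~1 and~2 of~\cite{ormo}. The proof in~\cite{ormo} reaches \eqref{eq:thm1}, with the same constants, under the stronger condition $\eta\le\frac{1-\beta}{2KL}$. In place of \eqref{eq:thm2} it reaches $\frac{16\Delta}{\gamma T}+\frac{16L\gamma\sigma^2}{1-\beta}$. Taking $\gamma=\min\{1/(8LM),\sqrt{\Delta/(TL\sigma^2)}\}$ in \eqref{eq:thm2} gives the leading term $8\sqrt{L\Delta\sigma^2/T}$, which is free of $\beta$. For a single worker, a leading term of this kind is known~\cite{liu}.
\end{remark}

\begin{remark}
Several ingredients come from earlier work. The arrival step was designed in~\cite{ormo} to let a late gradient catch up on the momentum steps it missed. Proposition~\ref{prop} turns that motivation into an identity, which for $K=1$ is the usual unrolling of momentum. For $t\ge1$, our $\y_t$ is the $\hat\y_t$ of~\cite{ormo}, and for $\beta=0$ it is the sequence of~\cite{mishchenko}. Lemma~\ref{lem:descent} is the standard perturbed-iterate inequality~\cite{mania,stich}. Lemma~\ref{lem:count}(c) and its use follow~\cite{koloskova,mishchenko}. Bounding a sum by row and column totals, as we do for Theorem~\ref{thm2}, is Schur's classical test.

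The simplification lies in \eqref{eq:gap} and the level counts. The route through $\hat\w_t$ cuts the coefficient $1$ of each pending gradient into two time-varying pieces, $1-\beta^j$ and $\beta^j$, and must follow both through coupled recursions. In \eqref{eq:gap} the coefficient stays whole, and waiting at a worker is just level $0$. In addition, the non-positive indexes remove the separate treatment of the $K$ initial gradients from every estimate.
\end{remark}

\begin{remark}\label{rem:smooth}
The work in~\cite{ormo} displays $L$-smoothness as
\begin{equation}\label{eq:upper}
F(\w)\le F(\w')+\langle\nabla F(\w'),\w-\w'\rangle+\tfrac L2\|\w-\w'\|^2,
\end{equation}
a standard consequence of Assumption~\ref{a:L}. Both of its proofs also use $\|\nabla F(\hat\y_t)-\nabla F(\w_t)\|\le L\|\hat\y_t-\w_t\|$, so Assumption~\ref{a:L} is the hypothesis in force there. This reading is necessary: Appendix~\ref{app:example} shows that both theorems fail under \eqref{eq:upper} alone.
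\end{remark}

\section{Conclusion}
We have given a short proof of the convergence theorems for OrMo and OrMo-DA. The iterate differs from a plain sum of gradient steps by a geometric series with at most $K$ gradients on each level, and asynchrony supplies level $0$. Counting the gradients on each level gives the constant learning rate theorem. Counting also the time spent on each level gives the delay-adaptive one.

\appendix
\section{Proof Details}\label{app:proofs}
\subsection{Reformulation of OrMo}
\subsubsection{Proof of Proposition~\ref{prop}}
\begin{proof}
Once $\g_i$ has arrived, its contribution to the pair $(\w_0-\w,\ \bu)$ is
\[
\bigl((1-\beta^m)\gamma_i\g_i,\ \ (1-\beta)\beta^{m-1}\gamma_i\g_i\bigr),\qquad m=I-\lceil i/K\rceil+1,
\]
where $I$ is the current counter. Indeed, the arrival step adds exactly this pair. A decay raises $I$ by one and applies the linear map $(\mathbf x,\bu)\mapsto(\mathbf x+\beta\bu,\beta\bu)$. This map turns $m$ into $m+1$, because $1-\beta^m+(1-\beta)\beta^m=1-\beta^{m+1}$.

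At time $t$, the gradients that have arrived are those with $r_i<t$. If there are any, then $t\ge1$ and $I_t=\lceil(t-1)/K\rceil$, so their exponents are $m(t,i)$. Every other gradient contributes nothing, in agreement with $1-\beta^0=0$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
On a level $m\ge1$ we have $\lceil(t-1)/K\rceil-\lceil i/K\rceil=m-1$. Fixing either $t$ or $i$ leaves at most $K$ values for the other.

The gradient $\g_i$ is on level $0$ exactly when $t\in(i,r_i]$, an interval of length at most $\delta_i+K$. The next gradient of the same worker has index $r_i+1$, so the intervals of one worker are disjoint. Hence level $0$ holds at most one gradient per worker. Together with $K\sum_{m\ge0}\beta^m=M$, this proves (a) and (b).

Finally, $\delta_i$ is the length of $(i,r_i]\cap(0,T]$. So the delays of each worker add up to at most $T$, which proves (c).
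\end{proof}

\subsection{Convergence Analysis}
By Proposition~\ref{prop}, $\w_t$ and $\y_t$ are functions of $(\xi_i)_{i<t}$. Therefore the errors $\g_t-\nabla F(\w_t)$ are martingale differences with second moments at most $\sigma^2$. All expectations below are finite, since there are finitely many steps and $\nabla F$ grows at most linearly.

\subsubsection{Proof of Lemma~\ref{lem:descent}}
\begin{proof}
Apply \eqref{eq:upper} to $\y_{t+1}=\y_t-\gamma_t\g_t$. Then use $-2\langle\mathbf a,\mathbf b\rangle\le\|\mathbf a-\mathbf b\|^2-\|\mathbf b\|^2$, Assumption~\ref{a:L} and $\gamma_t\le\gamma$:
\begin{align*}
2\,\E F(\y_{t+1})-2\,\E F(\y_t)
&\le-2\gamma_t\,\E\langle\nabla F(\y_t),\nabla F(\w_t)\rangle+L\gamma_t^2(h_t+\sigma^2)\\
&\le\gamma_t\bigl(L^2\,\E\|\w_t-\y_t\|^2-h_t+L\gamma(h_t+\sigma^2)\bigr).
\end{align*}
Sum over $t\le n$, using $\y_{1-K}=\w_0$ and $F(\y_{n+1})\ge F^*$.
\end{proof}

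\subsubsection{Proof of Theorem~\ref{thm1}}
\begin{proof}
Here $\gamma_i=\gamma$ and $L\gamma\le\frac12$. Minkowski's inequality in \eqref{eq:gap}, Assumption~\ref{a:G} and Lemma~\ref{lem:count}(a) give $\E\|\w_t-\y_t\|^2\le(\gamma MG)^2$. For $n=T$, the sums in Lemma~\ref{lem:descent} have $T+K\le2T$ terms, so
\[
\frac\gamma2\sum_{t=1}^Th_t\le2\Delta+2T\gamma\bigl(L\gamma\sigma^2+(L\gamma MG)^2\bigr).
\]
This is \eqref{eq:thm1}. The stated $\eta$ corresponds to $\gamma=\min\{a,b,c\}$ with $a=\frac1{2KL}$, $b=(\frac{\Delta}{TL\sigma^2})^{1/2}$ and $c=(\frac{\Delta}{TL^2M^2G^2})^{1/3}$. To obtain the tuned bound, use $\frac1\gamma\le\frac1a+\frac1b+\frac1c$, $\gamma\le b$ and $\gamma\le c$ in the three terms of \eqref{eq:thm1}, respectively.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm2}}
\begin{proof}
Let $\Gamma=\sum_{t<T}\gamma_t$ and $H=\sum_{t<T}\gamma_th_t$, so that $\E\|\nabla F(\bar\w_T)\|^2=H/\Gamma$. By Lemma~\ref{lem:count}(c), at most $T/2$ delays exceed $2K$. Since $\Gamma$ has at least $T$ terms, $\Gamma\ge\gamma T/2$.

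The condition on $\eta$ says $L\gamma M\le\frac18$. With \eqref{eq:da}, it also gives $L\tau\lambda(\tau)\le\frac14$ for every $\tau$. As $K\gamma_i=M\lambda(\delta_i)$ and $K\le M$, we get
\begin{equation}\label{eq:small}
L^2\gamma\gamma_i\bigl(K(\delta_i+K)+M^2\bigr)\le\tfrac14L\gamma M+2(L\gamma M)^2\le\tfrac1{16}.
\end{equation}

Split \eqref{eq:gap} into three sums: the errors $\g_i-\nabla F(\w_i)$, the true gradients on level $0$, and the true gradients on the other levels. The errors are orthogonal in expectation, and we apply Cauchy--Schwarz to the other two sums. By Lemma~\ref{lem:count}(a) and $\beta^{2m}\le\beta^m$,
\[
\tfrac13\,\E\|\w_t-\y_t\|^2\le M\gamma^2\sigma^2+K\sum_{i:\,m(t,i)=0}\gamma_i^2h_i+M\sum_{i:\,m(t,i)\ge1}\beta^{m(t,i)}\gamma_i^2h_i .
\]
Multiply by $3L^2\gamma_t$ and sum over $t<T$. In the last two terms, use $\gamma_t\le\gamma$ and sum over $t$ first. Lemma~\ref{lem:count}(b) and \eqref{eq:small} give
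\begin{align*}
L^2\sum_{t<T}\gamma_t\,\E\|\w_t-\y_t\|^2
&\le3L^2M\gamma^2\sigma^2\Gamma+3L^2\gamma\sum_{i<T}\bigl(K(\delta_i+K)+M^2\bigr)\gamma_i^2h_i\\
&\le\tfrac38L\gamma\sigma^2\Gamma+\tfrac3{16}H .
\end{align*}
Insert this into Lemma~\ref{lem:descent} with $n=T-1$. Since $1-L\gamma\ge\frac78$, we obtain
\[
\tfrac{11}{16}H\le2\Delta+\tfrac{11}{8}L\gamma\sigma^2\Gamma .
\]
Dividing by $\frac{11}{16}\Gamma$ and using $\Gamma\ge\gamma T/2$ proves \eqref{eq:thm2}. The stated $\eta$ corresponds to $\gamma=\min\{a,b\}$ with $a=\frac1{8LM}$ and $b=(\frac{(1-\beta)\Delta}{TL\sigma^2})^{1/2}$. To obtain the tuned bound, use $\frac1\gamma\le\frac1a+\frac1b$ in the first term of \eqref{eq:thm2} and $\gamma\le b$ in the second.
\end{proof}

\section{An Example for Remark~\ref{rem:smooth}}\label{app:example}
This example is not used in the proofs. Take $d=1$, $K=2$, $\beta=0$ and $w_0=0$, and let the two workers alternate. All delays are at most $1$, so OrMo and OrMo-DA both read $w_{t+1}=w_t-\eta g_{t-1}$.

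Given $\eta\in(0,1]$, put $\epsilon=\eta/2$ and $p=(1+\epsilon)/2$. Let $F'$ be the odd function that linearly interpolates the points $(0,0)$, $(\epsilon,-1)$, $(p,-1)$, $(p+1,0)$ and vanishes beyond $p+1$. Its slopes are at most $1$, so \eqref{eq:upper} holds with $L=1$. Also $\Delta=F(0)-\min F=1$. Let
\[
f(w;\xi)=F(w)-\frac\xi2\int_0^w\max\{1-|v|/\epsilon,\,0\}\,dv,\qquad \Pr(\xi=1)=\tfrac23,\quad\Pr(\xi=-2)=\tfrac13 .
\]
The stochastic gradient is unbiased and bounded by $1$ in absolute value, so Assumptions~\ref{a:var} and~\ref{a:G} hold with $\sigma=G=1$.

With probability $\frac29$ we have $(\xi_{-1},\xi_0)=(1,-2)$, and then $w_1=\epsilon$ and $w_2=-\epsilon$. The stochastic gradient at $\pm\epsilon$ is exactly $\mp1$, so the iterates alternate between these two points from then on. Hence $h_t\ge\frac29$ for all $t\ge1$. The constants $L=\sigma=G=\Delta=1$ do not depend on $\eta$, so for each $T$ we may take the $\eta$ prescribed by either theorem. The left sides of \eqref{eq:thm1} and \eqref{eq:thm2} are then at least $\frac29\cdot\frac{T-1}{T+1}$, while the claimed rates tend to $0$.

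\end{document}
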